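# Stein's Phenomenon after Arbitrary Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional regression, a submodel is often chosen from the data and refitted by least squares. We show that the refit can be uniformly improved without enlarging the submodel, however the submodel was chosen. For every design and every measurable selection rule that keeps at least three linearly independent covariates, we construct an estimator supported on the selected covariates whose finite sample prediction risk under normal errors is strictly smaller at every coefficient vector. The result also covers the Lasso, adaptive Lasso, SCAD and MCP with bounded data-driven tuning, although they sometimes keep fewer covariates. The error variance may be unknown; a positive lower bound on it is needed exactly when the design has full row rank. We determine the critical exponent at which the guaranteed improvement decays. The estimator must depend on the selection rule: one formula serves all rules if and only if the candidate models share a three-dimensional subspace.

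*Keywords:* Admissibility; Lasso; Post selection; Shrinkage estimation; Stein's phenomenon; Weak signals.

## 1 Introduction

Regression problems with many covariates are commonly handled in two stages. Consider the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix and $p$ may exceed $n$. First a subset $\widehat S$ is chosen, for example by the Lasso (Tibshirani 1996), the adaptive Lasso (Zou 2006), SCAD (Fan and Li 2001) or MCP (Zhang 2010). Then its coefficients are refitted by least squares (Belloni and Chernozhukov 2013). We call the refit the restricted estimator (RE).

For a fixed subset of rank at least three, the RE is inadmissible (Stein 1956; James and Stein 1961). Gao, Ahmed and Feng (2017) asked whether shrinkage still improves the RE when the subset is selected from the same data. To preserve parsimony, they kept their estimator on the selected covariates. Their risk comparison is asymptotic and treats the selected subset as the correct one. With weak signals, however, the selected subset can remain random, and its dependence on the noise is then the main difficulty.

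Related work does not settle the question. Sclove, Morris and Radhakrishnan (1972) dominate the estimator based on one preliminary test. Hwang (1993) and Efron (2011) study selected means by empirical Bayes methods. Chernozhukov, Hansen and Liao (2017) recover weak signals by giving up sparsity. Liu (2026) gives tuning conditions under which a ridge correction improves the Lasso itself. Yüzbaşı (2026) develops Stein-type rules after selection on an independent sample and makes no claim of uniform dominance.

The standard tools do not settle it either. Admissible estimators of a normal mean are analytic (Brown 1971), so a discontinuous RE can be improved if we are allowed to leave the selected model. Inside the selected model this argument gives nothing. Selection does not change a posterior distribution (Dawid 1994), so the RE is the generalized Bayes rule for the flat prior under every selection rule. There are also simple rules for which the differential inequality of Stein (1981) has no nonzero solution (Remark 1).

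This paper makes three contributions.

1. We construct an estimator that stays in the selected model and strictly dominates the RE. The selection rule is arbitrary, apart from a condition on models of dimension at most two. Nothing is assumed about sparsity, signal strength or correlation among covariates.
2. If all selected models have dimension at least $k\ge3$, we guarantee a gain of order $(1+\|X\beta\|)^{-q}$ for every $q>n-k+2$. No $q<n-k+2$ is possible in general.
3. We characterize when one formula can serve all rules. We also show that the result fails for countably many candidate models, even if each has dimension $n-1$.

The construction is guided by Brown's (1971) link between inadmissibility and transience. It borrows the use of finite energy flows to prove transience (Lyons 1983) and the method of building flows from random rays (see Lyons and Peres 2016). The new task is to make such a flow follow directions imposed by a rule that is only measurable.

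Section 2 describes the problem, Section 3 constructs the estimator, and Section 4 states its properties. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model description and basic notations

### 2.1 Post selection estimators

Write $\mu=X\beta$. Let $U$ and $V_S$ be the column spaces of $X$ and $X_S$, with orthogonal projections $P_U$ and $P_S$. A *selection rule* is a Borel map $\widehat S$ from $\mathbb R^n$ to the subsets of $\{1,\dots,p\}$. A *post selection estimator* is a Borel map $\widehat\mu$ with $\widehat\mu(y)\in V_{\widehat S(y)}$, that is, a fit using only the selected covariates. Its risk is $R(\widehat\mu)=E\|\widehat\mu-\mu\|^2$. Throughout, admissibility refers to the class of post selection estimators for the given rule.

The RE is $\widehat\mu^{\rm RE}=P_{\widehat S}y$. Every post selection estimator has the form $\widehat\mu=P_{\widehat S}y+g(y)$ with $g(y)\in V_{\widehat S(y)}$, and
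$$\|\widehat\mu-\mu\|^2-\|\widehat\mu^{\rm RE}-\mu\|^2=2g'(y-\mu)+\|g\|^2.\tag{2}$$
Let $h$ be the density of $N(\mu,\sigma^2I_n)$. For bounded $g$, the gain over the RE is therefore
$$R(\widehat\mu^{\rm RE})-R(\widehat\mu)=2\sigma^2\int g'\nabla h\,dy-\int\|g\|^2h\,dy.\tag{3}$$

### 2.2 Conditions on the selection rule

We use one of two conditions.

**(A1)** For some $k\ge3$, $\dim V_{\widehat S(y)}\ge k$ for all $y$.

**(A2)** The rank of $X$ is at least 3, and there is $K<\infty$ such that
$$\|y-P_{\widehat S}y\|\le K(1+\|y-P_Uy\|)\quad\text{whenever }\dim V_{\widehat S(y)}\le2 .$$

Condition (A1) implies (A2). Condition (A2) says that the rule does not stop at two covariates when they fit far worse than the full model. It holds in the following cases for every design of rank at least 3.

**Case 1.** *Let $\widehat S$ be the support of an estimate $\widehat\beta$ for which $\|X'(y-X\widehat\beta)\|_\infty$ is bounded in $y$.* Since $X'$ is one-to-one on $U$, the vector $P_Uy-X\widehat\beta$ is bounded, and (A2) follows from $\|y-P_{\widehat S}y\|\le\|y-X\widehat\beta\|$. This covers the Lasso and all stationary points of SCAD and MCP. The penalty level may be chosen from a fixed bounded set by any method, such as BIC or cross validation with given folds.

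**Case 2.** *Let $\widehat S$ be the support of the adaptive Lasso, with a bounded penalty level $\lambda$ and an initial estimate $\widetilde\beta$ from Case 1.* Comparing objective values gives $\|y-X\widehat\beta\|^2\le\|y-X\widetilde\beta\|^2+\lambda p$, which implies (A2).

**Case 3.** *Let $\widehat S$ minimize $C_p$, AIC or BIC over all subsets.* Comparison with the full model gives (A2).

## 3 Post selection shrinkage strategy

Identity (3) suggests a strategy. If $g$ were a unit flow along a curve running from infinity to a point $x$, then $\int g'\nabla h=h(x)>0$ for all $\mu$ and $\sigma$. Spreading the flow over many curves should make the quadratic term small. But the curves must be tangent to the selected model, and the rule may try to trap them or force them together. We proceed in three steps.

*Step 1:* build paths that follow the selected models and whose images under one linear map are straight rays.

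*Step 2:* replace each short piece of a path by a function supported where the relevant model is actually selected.

*Step 3:* start further paths to pay for the approximation errors and the quadratic term.

### 3.1 Paths through the selected models

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

**Lemma 1.** *Assume (A1), or assume (A2) and set $k=3$. There are a $k\times n$ matrix $B$ of rank $k$ and a nonempty open set $\Omega\subset\mathbb R^n$ with the following property. For every $S$ selected at some point of $\Omega$, there are $v_{S,1},\dots,v_{S,k}\in V_S$ such that*
$$\|v_{S,i}\|\le1,\qquad Bv_{S,i}=e_i,\qquad \Omega+tv_{S,i}\subset\Omega\quad(t\ge0).\tag{4}$$
*Under (A1) we may take $\Omega=\mathbb R^n$. Under (A2), if $U\ne\mathbb R^n$, we may take $\Omega$ disjoint from $U$. The choices depend on the rule only through $k$ or $K$.*

Fix $\sigma_0>0$ and $\delta\in(0,1)$, and let $\eta\in(0,1]$ be a small constant. Define
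$$a(x)=1+\|Bx\|,\qquad \ell(x)=\tfrac18\min\{1,\sigma_0,\operatorname{dist}(x,\Omega^c)\},\qquad r(x)=\eta\,\ell(x)^2a(x)^{-\delta/n}.$$
Write $D(x,r)$ for the closed ball with center $x$ and radius $r$.

For $x\in\Omega$, let $S(x)$ be the model selected on the largest volume of $D(x,r(x))$, with ties broken in a fixed order. Let $F(x)$ be the part of this ball on which $S(x)$ is selected. It fills at least a fraction $2^{-p}$ of the ball.

Let $\theta$ be uniform on the simplex $\{\theta\in[0,1]^k:\sum_i\theta_i=1\}$, and put $v(x,\theta)=\sum_i\theta_iv_{S(x),i}$. The path from $x$ with label $\theta$ is
$$x_0=x,\qquad x_{j+1}=x_j+r(x_j)\,v(x_j,\theta).$$
By (4), the path stays in $\Omega$, the sequence $\ell(x_j)$ is nondecreasing, and
$$Bx_j=Bx+s_j\theta,\qquad s_j=\sum_{i<j}r(x_i).\tag{5}$$
If $s_j$ were bounded, then $r(x_j)$ would be bounded away from zero, a contradiction. Hence $\|x_j\|\to\infty$. The rule can bend the path, but by (5) it cannot bend the image of the path under $B$.

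### 3.2 Local corrections

Put $N=\lceil n/\delta\rceil$, and let $b(y)$ be the vector of monomials in $y$ of degree less than $N$. The kernel
$$H_x(u,y)=b(u)'\Big(\int_{F(x)}b(z)b(z)'dz\Big)^{-1}b(y)$$
satisfies $\int_{F(x)}H_x(u,y)f(y)\,dy=f(u)$ for every polynomial $f$ of degree less than $N$. With $v=v(x,\theta)$, define
$$g_{x,\theta}(y)=-v\,I\{y\in F(x)\}\int_0^{r(x)}H_x(x+tv,y)\,dt.$$
This function imitates a unit flow running backward along one step of the path. It satisfies $g_{x,\theta}(y)\in V_{\widehat S(y)}$ for every $y$. All these objects are Borel, since the volumes and Gram matrices associated with each model are continuous in $x$.

### 3.3 The shrinkage estimator

Let $\bar f(x)$ be the mean of a function $f$ over $D(x,4\ell(x))$. Define two operators on positive measures on $\Omega$ by
$$\int f\,d(\mathcal T\nu)=\int E_\theta\sum_{j\ge0}r(x_j)f(x_j)\,\nu(dx),\qquad \int f\,d(\mathcal A\rho)=\int\frac{\bar f(x)}{a(x)}\,\rho(dx).$$
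Thus $\mathcal T\nu$ records where paths started from $\nu$ spend their time, and $\mathcal A$ places new starting points near those locations. Set
$$\gamma(x)=\ell(x)^{2n+2}(1+\|x\|)^{-(n-k+2+\delta)},\qquad \nu_0(dx)=\gamma(x)\,dx,\qquad \nu=\sum_{i\ge0}(\eta\mathcal A\mathcal T)^i\nu_0.$$
For a small constant $\kappa>0$, the shrinkage estimator is
$$\widehat\mu^{\rm SE}=P_{\widehat S}y+\kappa G(y),\qquad G(y)=\int E_\theta\sum_{j\ge0}g_{x_j,\theta}(y)\,\nu(dx).\tag{6}$$
The Appendix shows that $G$ converges absolutely and is bounded. Since $G(y)\in V_{\widehat S(y)}$, (6) is a post selection estimator. Its coefficients are $X_{\widehat S}^+(y+\kappa G(y))$ on $\widehat S$ and zero elsewhere, where $^+$ denotes the Moore–Penrose inverse.

## 4 Finite sample properties

### 4.1 Risk dominance

**Theorem 1.** *Let the selection rule satisfy (A2), and fix any $\sigma_0>0$. For suitable $\eta$ and $\kappa$, the estimator (6) satisfies*
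$$R(\widehat\mu^{\rm SE})<R(\widehat\mu^{\rm RE})$$
*for all $\mu\in\mathbb R^n$ and all $\sigma\ge\sigma_0$. If $\operatorname{rank}X<n$, the inequality also holds for all $\mu=X\beta$ and all $\sigma>0$.*

Theorem 1 answers the question of Gao et al. (2017) with the randomness of $\widehat S$ fully included in the risk. The selected model may omit any number of weak or strong signals.

**Remark 1.** Theorem 1 cannot be proved by solving Stein's inequality $2\sigma^2\operatorname{div}g+\|g\|^2\le0$, even in the sense of distributions. Take $X=I_n$ with $n\ge4$, and drop the coordinate with the largest $|y_j|$. The gradient of $\psi(y)=(t-\|y\|_\infty)_+$ is almost everywhere orthogonal to the selected model. A locally square integrable solution with values in that model would satisfy $\int\|g\|^2\psi\le2\sigma^2\int g'\nabla\psi=0$ for every $t$, so it would vanish. Our construction uses the smoothness of normal densities to get around this obstruction.

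The same phenomenon holds for selected parameters.

**Corollary 1.** *Let $L_1,\dots,L_M$ be matrices with $n$ columns and rank at least 3, and let $\widehat m(y)$ be any Borel choice of index. For each $\sigma_0>0$, some estimator of $L_{\widehat m}\mu$ has strictly smaller mean squared error than $L_{\widehat m}y$ for all $\mu\in\mathbb R^n$ and $\sigma\ge\sigma_0$.*

The choice $L_S=X_S^+$ gives the submodel coefficients of Berk et al. (2013). If $X$ has full column rank, taking rows of $X^+$ gives the true coefficients $\beta_{\widehat S}$ and their full model estimates. Taking rows of $I_n$ shows that the usual estimator of three or more normal means is inadmissible however they were picked from a finite list.

The next result describes how much improvement can be guaranteed.

**Theorem 2.** *(i) Assume (A1), and let $q>n-k+2$ and $\sigma_0>0$. The estimator (6) can be chosen so that, for all $\mu\in\mathbb R^n$ and $\sigma\ge\sigma_0$,*
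$$R(\widehat\mu^{\rm RE})-R(\widehat\mu^{\rm SE})\ge c\,\sigma^2E(1+\|y\|)^{-q}.\tag{7}$$
*The constant $c>0$ depends on $X,k,q,\sigma_0$ but not on the rule.*

*(ii) Let $X=I_n$, $\sigma=1$ and $3\le k\le n$, and keep the $k$ coordinates with the smallest $|y_j|$. If $q<n-k+2$, no post selection estimator satisfies (7) for all $\mu$ with a positive $c$.*

For a fixed model, the James–Stein estimator attains the exponent 2. The least favorable selection therefore adds exactly $n-k$ to the critical exponent.

### 4.2 Limits of post selection shrinkage

The estimator (6) uses the selection rule as well as its output. By contrast, call $P_{\widehat S}y+g_{\widehat S}(y)$ a *fixed formula* if the Borel maps $g_S:\mathbb R^n\to V_S$ are specified without reference to the rule. Examples are James–Stein shrinkage or ridge regression in the selected model, and the estimator of Gao et al. (2017).

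**Theorem 3.** *In model (1), let $\sigma$ be known and let $\mathcal M$ be a nonempty family of candidate subsets.*

*(i) The RE is inadmissible under every rule with values in $\mathcal M$ if and only if $\min_{S\in\mathcal M}\dim V_S\ge3$.*

*(ii) One fixed formula dominates the RE under every such rule if and only if $\dim\bigcap_{S\in\mathcal M}V_S\ge3$. When this dimension is at most 2, every fixed formula is strictly worse than the RE for some rule and some $\beta$, unless all $g_S$ vanish almost everywhere.*

Finally, the remaining hypotheses of Theorem 1 cannot simply be dropped.

**Proposition 1.** *Let $\mu$ range over $\mathbb R^n$, as it does when $\operatorname{rank}X=n$.*

*(i) If $\sigma$ ranges over $(0,\infty)$, the RE is admissible under every rule.*

*(ii) If $\sigma$ is known and $\int\|P_{\widehat S(y)}y\|^2dy<\infty$, the RE is admissible. This also holds for rules choosing among countably many subspaces.*

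Part (i) shows that $\sigma_0$ is needed. Part (ii) applies to any rule that selects the empty model outside a bounded set, so some condition like (A2) is needed.

Part (ii) also shows that finiteness of the candidate family matters. Take a dense sequence $u_1,u_2,\dots$ in the unit sphere, and select the first hyperplane $u_j^\perp$ on which the projection of $y$ has norm at most $e^{-\|y\|}$. Every selected model has dimension $n-1$, yet the RE is admissible.

## 5 Conclusion and discussions

Selection among finitely many models of dimension at least three cannot remove Stein's phenomenon. It can make the gain decay faster, and it forces the improvement to depend on how the model was chosen.

The estimator (6) is given by a convergent series, but it is not a practical procedure. It requires evaluating the rule at unobserved responses, and the constants in our bounds are very small. Theorems 2 and 3 indicate that practical improvements must exploit the structure of a particular rule. We have not determined whether (7) holds at $q=n-k+2$, and we have not treated general independent non-normal errors.

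## Appendix

In the proofs of Theorems 1 and 2(i), $C$ denotes constants depending only on $X,k,K,\delta,\sigma_0$. They do not depend on $\eta,\mu,\sigma$ or the rule.

**Proof of Lemma 1**

There are finitely many models, so almost every $k\times n$ matrix $B_0$ maps each $V_S$ of dimension at least $k$ onto $\mathbb R^k$. Fix such a matrix and put $B=B_0P_U$.

The spaces $BV_S$ with $\dim V_S<k$ are finitely many proper subspaces, so some open ball misses all of them. Choose $k$ linearly independent vectors in that ball. The cone they generate meets these subspaces only at $0$. After composing $B$ with an invertible matrix, this cone is $[0,\infty)^k$. By compactness there is $c>0$ with
$$\operatorname{dist}(w,BV_S)\ge c\|w\|\qquad\text{for }w\in[0,\infty)^k,\ \dim V_S<k.$$
For $\dim V_S\ge k$, choose $v_{S,i}\in V_S$ with $Bv_{S,i}=e_i$. Multiplying $B$ by a large scalar allows $\|v_{S,i}\|\le1$. Under (A1), take $\Omega=\mathbb R^n$.

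Under (A2), let $O=\{u\in U^\perp:0<\|u\|<1\}$ if $U\neq\mathbb R^n$, and $O=\{0\}$ otherwise. For $T>2K\|B\|/c$, put
$$\Omega=\{y:\ \min_i(By)_i>T,\ \ y-P_Uy\in O\}.$$
This set is open and nonempty, satisfies (4), and misses $U$ when $U\ne\mathbb R^n$. If some $y\in\Omega$ selected a model $S$ of dimension at most 2, then
$$cT\le c\|By\|\le\|B(y-P_Sy)\|\le2K\|B\|,$$
a contradiction. $\Box$

The main proof needs three more lemmas. Since $\ell$ is $\frac18$-Lipschitz and at most $\frac18$, for $x\in\Omega$ and $y\in D(x,4\ell(x))$ we have
$$y\in\Omega,\qquad \tfrac12\le\frac{\ell(y)}{\ell(x)}\le2,\qquad \|By-Bx\|\le C,\qquad C^{-1}\le\frac{a(y)}{a(x)}\le C.\tag{8}$$

**Lemma 2.** *Suppose $\sigma\ge\sigma_0$ or $\mu\notin\Omega$. For $x\in\Omega$, $y\in D(x,\ell(x))$ and every multi-index $\alpha$ of order $N+1$,*
$$\sigma^{-2}h(y)\le C\ell(x)^{-2}\bar h(x),\qquad|\partial^\alpha h(y)|\le C\ell(x)^{-N-1}\bar h(x).$$

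*Proof.* Both inequalities are invariant under a change of scale, so use $\ell(x)$ as the unit of length. With $d=\|x-\mu\|$, the hypothesis gives $\sigma\ge8$ or $d\ge8$. Differentiation yields
$$|\partial^\alpha h(y)|\le C(\sigma^{-1}+\sigma^{-2}\|y-\mu\|)^{N+1}h(y).$$

If $d<8$, then $\sigma\ge8$. The factors multiplying $h(y)$ are bounded, and $h$ varies by a bounded factor on $D(x,4)$. Both claims follow.

If $d\ge8$, put $t=d/\sigma^2$. The unit ball centered at $x+3(\mu-x)/d$ lies in $D(x,4)$, and its points are within $d-2$ of $\mu$. Since $\|y-\mu\|\ge d-1$,
$$\bar h(x)\ge4^{-n}h(y)\exp\{(2d-3)/(2\sigma^2)\}\ge4^{-n}h(y)e^{t/2}.$$
Now use $\sigma^{-2}\le t$, $\sigma^{-1}+\sigma^{-2}\|y-\mu\|\le1+3t$ and $(1+3t)^{N+1}\le Ce^{t/2}$. $\Box$

**Lemma 3.** *Let $x\in\Omega$, $r=r(x)$ and $v=v(x,\theta)$. Then $\|g_{x,\theta}(y)\|\le Cr^{1-n}I\{y\in D(x,r)\}$. Under the hypothesis of Lemma 2,*
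$$\Big|\int g_{x,\theta}'\nabla h\,dy-\{h(x)-h(x+rv)\}\Big|\le C\eta^N\,r\,\frac{\bar h(x)}{a(x)}.$$

*Proof.* We start with a standard fact of Remez type. If $F\subset D(0,1)$ fills at least a fraction $2^{-p}$ of the ball, then the smallest eigenvalue of $\int_Fbb'$ is bounded below by a positive constant.

Suppose otherwise. Then there are such sets $F_j$, and polynomials $f_j$ of degree less than $N$ with unit coefficient vectors, for which $\int_{F_j}f_j^2\to0$. Along a subsequence, $f_j$ converges uniformly on the ball to a nonzero polynomial $f$, and $\int_{F_j}f^2\to0$. It follows that $\{|f|\le t\}$ fills at least a fraction $2^{-p}$ of the ball for every $t>0$. This is impossible, because the zero set of $f$ is null.

The kernel $H_x$ does not depend on the polynomial basis. Translation and scaling therefore give $|H_x|\le Cr^{-n}$ on $D(x,r)\times D(x,r)$, which proves the first claim.

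Now let $f=v'\nabla h$, and let $f_0$ be its Taylor polynomial of degree $N-1$ at $x$. Since $r\le\ell(x)$ and $N\delta/n\ge1$, Lemma 2 gives
$$\sup_{D(x,r)}|f-f_0|\le Cr^N\ell(x)^{-N-1}\bar h(x)\le C\eta^N\bar h(x)/a(x).$$
The kernel reproduces $f_0$ exactly. Hence, for $0\le t\le r$,
$$\Big|\int_{F(x)}H_x(x+tv,y)f(y)\,dy-f(x+tv)\Big|\le C\eta^N\bar h(x)/a(x).$$
Integrate over $t$ and use $\int_0^rf(x+tv)\,dt=h(x+rv)-h(x)$. $\Box$

For a positive measure $\xi$ on $\Omega$, define
$$\|\xi\|_s=\sup_{w\in\mathbb R^k}(1+\|w\|)^s\int_{\|Bx-w\|\le1}\ell(x)^{-2n-2}\,\xi(dx).$$
By a covering argument, replacing the radius 1 by a larger fixed radius changes this quantity by at most a constant factor.

**Lemma 4.** *We have $\|\nu_0\|_{2+\delta}\le C$, and for every $\xi$,*
$$\|\mathcal T\xi\|_{1+\delta}\le C\|\xi\|_{2+\delta},\qquad\|\mathcal A\xi\|_{2+\delta}\le C\|\xi\|_{1+\delta}.$$

*Proof.* For the bound on $\nu_0$, integrate $(1+\|x\|)^{-(n-k+2+\delta)}$ over the fiber $\{Bx=w\}$. This fiber has dimension $n-k$ and lies at distance at least $\|w\|/\|B\|$ from the origin, so the integral is at most $C(1+\|w\|)^{-2-\delta}$.

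The bound on $\mathcal A$ follows from (8). The operator moves $Bx$ by a bounded amount, changes $\ell$ by a factor of at most 2, and multiplies mass by $1/a(x)$.

For $\mathcal T$, fix $w$. By (5), $\|\theta\|\ge k^{-1/2}$ and $r\le1$,
$$\sum_jr(x_j)I\{\|Bx_j-w\|\le1\}\le2\sqrt k+1.$$
The sum is zero unless the ray $\{Bx+s\theta:s\ge0\}$ meets the unit ball around $w$. The direction $\theta/\|\theta\|$ has a bounded density on the sphere, so this event has probability at most $C(1+\|w-Bx\|)^{1-k}$. Since $\ell(x_j)\ge\ell(x)$,
$$
\begin{aligned}
\int_{\|Bx-w\|\le1}\ell^{-2n-2}\,d(\mathcal T\xi)
&\le C\int(1+\|w-Bx\|)^{1-k}\ell(x)^{-2n-2}\,\xi(dx)\\
&\le C\|\xi\|_{2+\delta}\int_{\mathbb R^k}(1+\|w-u\|)^{1-k}(1+\|u\|)^{-2-\delta}du.
\end{aligned}
$$
The last integral is bounded for $\|w\|\le1$. For other $w$ it is at most
$$\int_{\mathbb R^k}\|w-u\|^{1-k}\|u\|^{-2-\delta}du=C\|w\|^{-1-\delta},$$
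by scaling. This integral converges because $1<2+\delta<k$, which is where $k\ge3$ is used. $\Box$

**Proof of Theorem 1 and Theorem 2(i)**

Assume that $\sigma\ge\sigma_0$ or $\mu\notin\Omega$.

*Convergence.* For small $\eta$, Lemma 4 shows that $\eta\mathcal A\mathcal T$ at least halves $\|\cdot\|_{2+\delta}$. With $\rho=\mathcal T\nu$, we obtain
$$\nu=\nu_0+\eta\mathcal A\rho,\qquad\|\nu\|_{2+\delta}\le C,\qquad\|\rho\|_{1+\delta}\le C.\tag{9}$$
Both $h$ and $\bar h$ decay faster than every power of $a(x)$. Hence $\int h\,d\nu$ and
$$J=\int\frac{\bar h(x)}{a(x)}\,\rho(dx)$$
are finite, and (9) gives
$$\int h\,d\nu=E\gamma(y)+\eta J.\tag{10}$$

By Lemma 3,
$$\int E_\theta\sum_j\|g_{x_j,\theta}(y)\|\,\nu(dx)\le G^*(y):=C\int r(x)^{-n}I\{y\in D(x,r(x))\}\,\rho(dx).$$
The function $G^*$ vanishes outside $\Omega$. For $y\in\Omega$, (8) shows that every contributing $x$ has $r(x)^{-n}\le C\eta^{-n}\ell(y)^{-2n}a(y)^\delta$. By (8) and (9), these $x$ have total $\rho$-mass at most $C\ell(y)^{2n+2}a(y)^{-1-\delta}$. Therefore
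$$\|G(y)\|\le G^*(y)\le C\eta^{-n}\ell(y)^2/a(y).\tag{11}$$
In particular, $G$ converges absolutely and is bounded.

*The linear term.* Since $G^*$ is bounded and $\nabla h$ is integrable, we may integrate (6) against $\nabla h$ term by term. Apply Lemma 3 to each term. The differences $h(x_j)-h(x_{j+1})$ sum to $h(x)$, because $\|x_j\|\to\infty$. After integration over $\theta$ and $\nu$, the errors total at most $C\eta^NJ$. By (10),
$$\int G'\nabla h\,dy\ge E\gamma(y)+(\eta-C\eta^N)J\ge E\gamma(y)+\tfrac12\eta J,\tag{12}$$
provided $\eta$ is small enough; here we use $N>1$. Fix such an $\eta$.

*The quadratic term.* By (8), (11) and Lemma 2,
$$\sup_{y\in D(x,r(x))}G^*(y)\sigma^{-2}h(y)\le C\eta^{-n}\bar h(x)/a(x).$$
Bound $\|G\|^2$ by $G^*\cdot G^*$, insert the definition of $G^*$ for the first factor, and exchange the integrals. This gives
$$\sigma^{-2}\int\|G\|^2h\,dy\le C\int\sup_{D(x,r(x))}(G^*\sigma^{-2}h)\,\rho(dx)\le C\eta^{-n}J.\tag{13}$$

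*Conclusion.* By (3), (12) and (13),
$$R(\widehat\mu^{\rm RE})-R(\widehat\mu^{\rm SE})\ge\sigma^2\{2\kappa E\gamma(y)+\kappa(\eta-C\kappa\eta^{-n})J\}.$$
With $\kappa=\eta^{n+1}/C$, the gain is at least $2\kappa\sigma^2E\gamma(y)$. This is positive because $\gamma>0$ on $\Omega$.

For Theorem 1, take $k=3$, $\delta=1/2$ and the set $\Omega$ given under (A2). If $\operatorname{rank}X<n$, then $X\beta\notin\Omega$ for every $\beta$, so all $\sigma>0$ are covered. For Theorem 2(i), take $\Omega=\mathbb R^n$, so that $\ell$ is constant, and choose $\delta\in(0,1)$ with $n-k+2+\delta\le q$. $\Box$

**Proof of Corollary 1**

Apply Theorem 1 to the design $(L_1',\dots,L_M')$ and the rule selecting block $\widehat m$. It gives $g(y)$ in the row space of $L_{\widehat m}$ with $E(2g'\varepsilon+\|g\|^2)<0$. Put $t=1/\max_m\|L_m^+\|^2$. Adding $t(L_{\widehat m}')^+g$ to $L_{\widehat m}y$ changes the loss by
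$$2t\,g'\varepsilon+t^2\|(L_{\widehat m}')^+g\|^2\le t(2g'\varepsilon+\|g\|^2).\qquad\Box$$

The remaining proofs use the method of Blyth (1951). The loss difference (2) is at least $-\|y-\mu\|^2$, which justifies exchanging integrals under a finite prior. Let $\phi$ be the standard normal density on $\mathbb R^n$. Constants may now depend on $n$ and the candidate models.

**Proof of Theorem 2(ii)**

Suppose that the gain $\Gamma(\mu)$ of $P_{\widehat S}y+g$ over the RE is nonnegative everywhere. For $T\ge1$, put $f(\mu)=\min\{1,(2-\|\mu\|_\infty/T)_+\}$. By (2) and integration by parts in $\mu$,
$$\int\Gamma f^2d\mu=\iint(4f\,g'\nabla f-f^2\|g\|^2)\phi(y-\mu)\,d\mu\,dy\le4\int E_\mu\|P_{\widehat S}\nabla f(\mu)\|^2d\mu.$$
Almost everywhere, $\nabla f(\mu)$ has norm at most $1/T$ and points along the coordinate $j$ with the largest $|\mu_j|$. If $j$ is selected, each of the $n-k$ discarded coordinates $i$ satisfies
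$$|\mu_j|-2\|\varepsilon\|_\infty\le|\mu_i|\le|\mu_j|.$$
For fixed $\varepsilon$, the set of such $\mu$ in $[-2T,2T]^n$ has volume at most $CT^k\|\varepsilon\|_\infty^{n-k}$. Hence
$$\int_{[-T,T]^n}\Gamma\,d\mu\le CT^{k-2}.$$
Under (7), the left side is at least a positive multiple of $T^{n-q}$. Letting $T\to\infty$ forces $q\ge n-k+2$. $\Box$

**Proof of Theorem 3**

Take $\sigma=1$. Let $V_0=\bigcap_{S\in\mathcal M}V_S$, with projection $P_0$ and dimension $d$. We prove (ii) first.

If $d\ge3$, take $g_S=-(d-2)P_0y/\|P_0y\|^2$ for every $S$. By (2), the gain under any rule equals the James–Stein gain in $V_0$, which is positive.

Now let $d\le2$, and suppose a fixed formula is never worse than the RE. Put $\Delta_S=2g_S'(y-\mu)+\|g_S\|^2$. For each fixed $\mu\in U$, maximizing $\Delta_S$ over $S$ defines a selection rule. Therefore
$$E_\mu\max_S\Delta_S\le0\qquad\text{for all }\mu\in U.\tag{14}$$

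Let $Q=P_U-P_0$. For $\alpha,\lambda\in(0,1]$, consider the finite prior density on $U$
$$\pi_\alpha(\mu)=\exp\{-(1+\|P_0\mu\|)^\alpha-\lambda\|Q\mu\|\},$$
with marginal $m_\alpha(y)=\int_U\phi(y-\mu)\pi_\alpha(\mu)\,d\mu$. Since $\log\pi_\alpha$ is 2-Lipschitz, the posterior density of $z=P_Uy-\mu$ is at most $C\exp(-\|z\|^2/2+2\|z\|)$. Its one-dimensional marginals are thus uniformly bounded. So there is $c>0$, independent of $y,\alpha,\lambda$, with
$$E(|2u'z+t|\mid y)\ge c\|u\|\qquad(u\in U,\ t\in\mathbb R).$$

Put $M=|\mathcal M|$ and $W(y)=\max_{S,S'}\|g_S(y)-g_{S'}(y)\|$. The maximum of $M$ numbers exceeds their mean by at least $1/M$ times their range. Hence
$$E(\max_S\Delta_S\mid y)\ge\frac1M\sum_S\{2g_S'E(z\mid y)+\|g_S\|^2\}+\frac cMW.\tag{15}$$

The seminorm $u\mapsto\max_S\operatorname{dist}(u,V_S)$ on $U$ vanishes exactly on $V_0$, so $\|Qg_S\|\le CW$. Integration by parts gives $E(z\mid y)=-E(\nabla\log\pi_\alpha\mid y)$, so $\|QE(z\mid y)\|\le\lambda$. Fix $\lambda$ with $2C\lambda\le c/M$. The last term in (15) then absorbs the $Q$-components. With $\zeta=P_0E(z\mid y)$, we get
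$$E(\max_S\Delta_S\mid y)\ge\frac1{2M}\sum_S\|g_S\|^2-2\|\zeta\|^2.\tag{16}$$
By Jensen's inequality and $d\le2$,
$$\int\|\zeta\|^2m_\alpha\,dy\le\int_U\|P_0\nabla\log\pi_\alpha\|^2\pi_\alpha\,d\mu\le C\alpha^2\int_0^\infty(1+s)^{2\alpha-1}e^{-(1+s)^\alpha}ds\le C\alpha.$$
Since $m_\alpha\ge m_1>0$, (14) and (16) give $\sum_S\int\|g_S\|^2m_1\,dy\le C\alpha$. Letting $\alpha\to0$ shows that every $g_S$ vanishes almost everywhere. This proves (ii).

In (i), sufficiency is Theorem 1. For necessity, suppose that $\dim V_S\le2$ for some $S\in\mathcal M$. Part (ii), applied to the family $\{S\}$, shows that the RE is admissible under the rule that always selects $S$. $\Box$

**Proof of Proposition 1**

Suppose $P_{\widehat S}y+g$ is nowhere worse than the RE. Let $\mu\sim N(0,\tau^2I_n)$ and $\omega=\sigma^2/(\sigma^2+\tau^2)$, so that $E(y-\mu\mid y)=\omega y$. Averaging (2) gives $E(2\omega g'P_{\widehat S}y+\|g\|^2)\le0$. Hence
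$$E\|g\|^2\le4\omega^2E\|P_{\widehat S}y\|^2,\qquad y\sim N(0,(\sigma^2+\tau^2)I_n).\tag{17}$$

For (i), take $\tau=1$ and let $\sigma\to0$. The right side of (17) tends to zero, while the density of $y$ stays above $2^{-n/2}\phi$. Thus $g=0$ almost everywhere.

For (ii), multiply (17) by $\{2\pi(\sigma^2+\tau^2)\}^{n/2}$ and let $\tau\to\infty$. The left side increases to $\int\|g\|^2dy$. The right side is at most $4\omega^2\int\|P_{\widehat S}y\|^2dy$, which tends to zero. Again $g=0$ almost everywhere. The number of candidate subspaces was not used. $\Box$

## References

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41, 802–837.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

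Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45, 39–76.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes 24, 211–220.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 1602–1614.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

Gao, X., Ahmed, S. E. and Feng, Y. (2017). Post selection shrinkage estimation for high-dimensional data analysis. *Appl. Stoch. Models Bus. Ind.* 33, 97–120. arXiv:1603.07277.

Hwang, J. T. (1993). Empirical Bayes estimation for the means of the selected populations. *Sankhyā A* 55, 285–304.

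James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Liu, G. (2026). Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* 11, 393–402.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43, 1481–1490.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. B* 58, 267–288.

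Yüzbaşı, B. (2026). Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. arXiv:2609.23070.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 894–942.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.
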